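# A SHORT PROOF OF THE FINITENESS THRESHOLDS FOR PATH FUNCTIONALS OVER WASSERSTEIN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brancolini, Buttazzo and Santambrogio measured paths of probabilities by their Wasserstein length, weighted by a concentration functional or by a power of an $L^q$ norm. On a compact convex subset of $\mathbb R^N$ with nonempty interior, they found the exponents for which every two probabilities are joined by an optimal path of finite cost. We give a short elementary proof of their theorem. The paths of finite cost are explicit and use neither optimal transport maps nor displacement convexity. One estimate, obtained from Markov's inequality, shows that both thresholds are sharp. For the $L^q$ weight, the threshold is also obtained on unbounded closed convex sets with nonempty interior.

## 1. Introduction

In many transport problems the cost depends on whether mass travels together or spreads out. The branched models of [13] and [15] describe the first behaviour. Brancolini, Buttazzo and Santambrogio [6] described both by weighting the length of curves in a Wasserstein space.

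Let $1\le p<\infty$, and let $\mathcal W_p(\Omega)$ be the space of probabilities on $\Omega\subset\mathbb R^N$ with finite $p$-th moment, with the Wasserstein distance $w_p$. A *path* is a Lipschitz curve $\gamma$ defined on $[0,1]$, and its *cost* is

$$\mathcal J(\gamma)=\int_0^1 J(\gamma(t))\,|\gamma'|(t)\,dt. \tag{1.1}$$

Here $|\gamma'|$ is the metric derivative and $\infty\cdot 0=0$. The weight $J$ is one of

$$G_r(\mu)=\sum_{x:\,\mu(\{x\})>0}\mu(\{x\})^r\quad(0\le r<1),\qquad F_q(\mu)=\int u^q\,dx\quad(q>1).$$

We set $G_r(\mu)=+\infty$ unless $\mu$ is purely atomic, and $F_q(\mu)=+\infty$ unless $\mu$ has a Lebesgue density $u$. Put

$$\theta=N(1-r)\ \text{ if }J=G_r,\qquad \theta=N(q-1)\ \text{ if }J=F_q.$$

Thus $\theta<1$ means $r>1-1/N$ in the first case and $q<1+1/N$ in the second. For $\Omega$ compact and convex with nonempty interior, the main result of [6] states that, for either weight:

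- if $J(\mu_0)$ and $J(\mu_1)$ are finite, then $\mu_0$ and $\mu_1$ are joined by an optimal path of finite cost;
- if $\theta<1$, this holds for all $\mu_0$ and $\mu_1$;
- if $\theta\ge1$, there is a measure from which every nonconstant path has infinite cost.

We prove all these statements in Theorems 3.4 and 3.6. The proof is simpler than the original in three places.

First, the paths for $F_q$ in [6] are built from optimal transport maps. They are estimated by displacement convexity when both ends are in $L^q$, and by a change of variables when one end is finitely supported. General ends are then reached by a compactness argument. We instead interpolate linearly between *independent* random variables. The resulting densities are convolutions, so Jensen's inequality covers all these cases at once. The same path proves the first statement for $G_r$.

Second, sharpness has two separate proofs in [6]. For $G_r$ it rests on a partition into cubes and an estimate of the transport across their boundaries. For $F_q$ it rests on scaling and an auxiliary minimum problem. We replace both with one inequality, Lemma 3.2.

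Third, we write the dyadic path for $G_r$ as a single formula, so there is no infinite family of arcs to glue together.

Section 2 contains the abstract existence argument, which is that of [6] and is included to make the proof complete. Section 3 treats compact domains, and Section 4 treats $F_q$ on unbounded ones. Only textbook facts are used without proof.

Several ingredients have earlier sources. The dyadic idea is that of Xia [15, Proposition 3.1] and of [6], and the convolution bound is a case of Young's inequality. Lemma 3.2 adapts the argument of Dudley [8] that a few small balls carry little mass; see also [10] and [14]. When its atomic measure is a Dirac mass, the lemma is a moment-entropy inequality with a nonsharp constant (compare [12]). Related one-dimensional asymptotics appear in quantization under a Rényi entropy constraint [11].

Among later works on this model, Bianchini and Brancolini [4] study the finer question of which individual measures can be reached from a Dirac mass with the weight $G_r$. Ambrosio and Santambrogio [2] derive optimality conditions for weights that favour spreading. The survey [7] restates the theorem above and refers to [6] for its proof.

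## 2. The Metric Setting

Let $(M,d)$ be a metric space, let $J:M\to[0,+\infty]$ be lower semicontinuous, and define $\mathcal J$ by (1.1). The cost is unchanged by reversal and additive under concatenation. Hence two points joined to a third at finite cost are joined to each other at finite cost.

Fix $x_0\in M$ and put

$$j(t)=\inf\{J(x): d(x,x_0)\le t\}.$$

A path $\gamma$ of length $L$ has an arc length parametrization $\tilde\gamma:[0,L]\to M$. This is a $1$-Lipschitz curve with $\gamma(t)=\tilde\gamma\big(\int_0^t|\gamma'|\big)$; see [3, Chapter 4]. If $\gamma(0)=x_0$, a change of variable gives

$$\mathcal J(\gamma)=\int_0^L J(\tilde\gamma(t))\,dt\ \ge\ \int_0^L j(t)\,dt. \tag{2.1}$$

If the integral of $j$ diverges at $0$, then every nonconstant path from $x_0$ has infinite cost. Divergence at infinity gives the existence of minimizers.

**Theorem 2.1** ([6, Theorems 2.1 and 2.4]). *Let $d'\le d$ be a distance on $M$, possibly $d$ itself. Suppose that $d$-bounded sets are relatively $d'$-compact, and that $d$ and $J$ are lower semicontinuous with respect to $d'\times d'$ and $d'$ respectively. If $\int_0^\infty j(t)\,dt=+\infty$ and some path from $x_0$ to $x_1$ has finite cost, then some path from $x_0$ to $x_1$ has minimal cost.*

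*Proof.* Take a minimizing sequence. By (2.1) its lengths $L_n$ are bounded, so we may assume $L_n\to L$. Extend the arc length parametrizations $\tilde\gamma_n$ by the value $x_1$ for $t\ge L_n$.

By the Ascoli–Arzelà theorem, a subsequence converges in $d'$, uniformly on $[0,L]$, to a curve $\sigma$ from $x_0$ to $x_1$. This curve is $1$-Lipschitz for $d$, because $d$ is lower semicontinuous. By Fatou's lemma, the path $\gamma(t)=\sigma(Lt)$ satisfies

$$\mathcal J(\gamma)\le\int_0^L J(\sigma(t))\,dt\le\liminf_n\int_0^{L_n}J(\tilde\gamma_n(t))\,dt .$$

The right-hand side is the infimum of the cost. $\square$

## 3. The Case of Compact Domains

In this section $\Omega\subset\mathbb R^N$ is compact and convex with nonempty interior. Then $\mathcal W_p(\Omega)$ is compact, and $w_p$ metrizes weak convergence [1, Section 7.1].

For a random variable $Z$ we write $J(Z)$ for the value of $J$ at the law of $Z$. By definition, $w_p(\mu,\nu)$ is the infimum of $\|X-Y\|_{L^p}$ over pairs of random variables with laws $\mu$ and $\nu$. So if $Z_t$ takes values in $\Omega$ and $\|Z_t-Z_s\|_{L^p}\le K|t-s|$, then the laws of the $Z_t$ form a path $\gamma$ with

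$$\mathcal J(\gamma)\le K\int_0^1J(Z_t)\,dt. \tag{3.1}$$

We set $0^0=0$. Subadditivity and concavity of $a\mapsto a^r$ give, respectively,

$$G_r\Big(\sum_k c_k\delta_{z_k}\Big)\le\sum_k c_k^r,\qquad G_r(\mu)\le n^{1-r}\ \text{ if }\#\operatorname{spt}\mu\le n. \tag{3.2}$$

The points $z_k$ need not be distinct.

The first lemma reduces existence to the construction of one path of finite cost. The semicontinuity in it is a special case of the results of [5], but a direct proof is short.

**Lemma 3.1.** *The weights $G_r$ and $F_q$ are lower semicontinuous on $\mathcal W_p(\Omega)$. For either weight, two measures joined by a path of finite cost are joined by an optimal path.*

*Proof.* Let $\mu_n\rightharpoonup\mu$ with $J(\mu_n)\le C<\infty$. We show that $J(\mu)\le C$.

If $J=F_q$, a subsequence of the densities converges weakly in $L^q$. Its limit is the density of $\mu$, and the norm is weakly lower semicontinuous.

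If $J=G_r$, write $\mu_n=\sum_{k\ge1} a_{n,k}\delta_{x_{n,k}}$, listing the atoms by decreasing mass and adding zero masses if needed. Since $a_{n,k}\le1/k$, we have $\sum_{k>K}a_{n,k}\le CK^{r-1}$ for all $n$. Along a subsequence, $a_{n,k}\to a_k$ and $x_{n,k}\to x_k$ for every $k$. The uniform bound on the tails gives $\mu=\sum_k a_k\delta_{x_k}$. Then $G_r(\mu)\le\sum_k a_k^r\le C$ by (3.2) and Fatou's lemma.

Finally, $J$ is positive and lower semicontinuous on a compact space, so $\inf J>0$. Theorem 2.1 therefore applies with $d'=d=w_p$. $\square$

The second lemma says that a concentrated measure and a diffuse measure cannot be close.

**Lemma 3.2.** *Let $0\le r<1<q$. There is $c=c(N,r,q)>0$ such that*

$$G_r(\alpha)^{\frac1{1-r}}\;F_q(\beta)^{\frac1{q-1}}\;w_p(\alpha,\beta)^N\ \ge\ c$$

*for all $\alpha,\beta\in\mathcal W_p(\mathbb R^N)$ for which $G=G_r(\alpha)$ and $F=F_q(\beta)$ are finite.*

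*Proof.* Let $a(x)=\alpha(\{x\})$, let $u$ be the density of $\beta$, and let $w>w_p(\alpha,\beta)$. Choose $X$ and $Y$ with laws $\alpha$ and $\beta$ such that $\|X-Y\|_{L^p}\le w$. Then

$$\mathbb E\big[a(X)^{r-1}\big]=G,\qquad \mathbb E|X-Y|\le w,\qquad \mathbb E\big[u(Y)^{q-1}\big]=F.$$

By Markov's inequality, with probability at least $1/4$ we have simultaneously

$$a(X)\ge(4G)^{-\frac1{1-r}},\qquad |X-Y|\le4w,\qquad u(Y)\le(4F)^{\frac1{q-1}}.$$

Since $\alpha$ has mass one, the first condition confines $X$ to a fixed set of at most $(4G)^{1/(1-r)}$ points. The second then confines $Y$ to the union $U$ of the closed balls of radius $4w$ about these points. With the third we obtain

$$\frac14\le\beta\Big(U\cap\big\{u\le(4F)^{\frac1{q-1}}\big\}\Big)\le(4F)^{\frac1{q-1}}\,(4G)^{\frac1{1-r}}\,(8w)^N .$$

Now let $w$ decrease to $w_p(\alpha,\beta)$. $\square$

**Remark 3.3.** The last step of Lemma 3.1 also gives the bound $\inf J>0$ of [6, Theorem 3.1]. That theorem concerns lower semicontinuous weights over a compact metric space, of the form

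$$J(\mu)=\int f\Big(\frac{d\mu}{dm}\Big)dm+f^\infty(1)\,\mu^c(\Omega)+\sum_{x\text{ atom}} g(\mu(\{x\})).$$

Here $\mu^c$ is the nonatomic singular part of $\mu$, and $f,g\ge0$. Moreover $f>0$ on $(0,\infty)$, $g$ is subadditive and lower semicontinuous, and $f^\infty(1)\ge g(1)>0$. If $\mu$ is purely atomic, the last term is at least $g(1)$. Otherwise one of the first two terms is positive. So $J>0$ everywhere, and compactness gives $\inf J>0$.

### 3.1. First case: the weight $G_r$

Here $\theta=N(1-r)$.

**Theorem 3.4.** *Let $J=G_r$ with $0\le r<1$, and let $\mu_0,\mu_1\in\mathcal W_p(\Omega)$.*

1. *If $G_r(\mu_0)$ and $G_r(\mu_1)$ are finite, there is an optimal path of finite cost from $\mu_0$ to $\mu_1$.*
2. *If $r>1-1/N$, such a path exists for all $\mu_0$ and $\mu_1$.*
3. *If $r\le1-1/N$ and $\mu_0$ has a density in $L^q$ for some $q>1$, then every nonconstant path from $\mu_0$ has infinite cost. This applies to the uniform measure on $\Omega$.*

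*Proof.* In (1) and (2) it suffices, by Lemma 3.1, to find a path of finite cost.

(1) Let $X$ and $Y$ be independent, with laws $\mu_0=\sum_k a_k\delta_{x_k}$ and $\mu_1=\sum_l b_l\delta_{y_l}$, each atom being listed once. Put

$$Z_t=(1-t)X+tY. \tag{3.3}$$

The law of $Z_t$ is $\sum_{k,l}a_kb_l\,\delta_{(1-t)x_k+ty_l}$. Hence $G_r(Z_t)\le G_r(\mu_0)G_r(\mu_1)$ by (3.2), and the cost is finite by (3.1).

(2) After a translation and a dilation we may assume $\Omega\subset[0,1)^N$. Let $\Pi$ be the nearest point projection onto $\Omega$, which is $1$-Lipschitz. It suffices to join an arbitrary $\mu\in\mathcal W_p(\Omega)$ to $\delta_{\Pi(0)}$.

Let $X$ have law $\mu$, and write its binary expansion as $X=\sum_{k\ge1}2^{-k}\varepsilon_k$ with $\varepsilon_k\in\{0,1\}^N$. We fade out the digits, the finest ones first, by setting

$$Z_t=\Pi\Big(\sum_{k\ge1}\big(2^{-k}-2^kt^2\big)_+\,\varepsilon_k\Big),\qquad 0\le t\le1 .$$

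The series converges uniformly, $Z_0=X$, and $Z_1=\Pi(0)$.

For $t>0$, let $n\ge0$ be the largest integer with $2^n\le1/t$. The terms with $k>n$ vanish, which has two consequences. First, $Z_t$ takes at most $2^{nN}\le t^{-N}$ values, so $G_r(Z_t)\le t^{-\theta}$ by (3.2). Second, the series is piecewise smooth in $t>0$, and its derivative has norm at most

$$\sqrt N\sum_{k=1}^n2^{k+1}t\le4\sqrt N .$$

Thus $t\mapsto Z_t$ is $4\sqrt N$-Lipschitz. By (3.1) the cost is at most $4\sqrt N\int_0^1t^{-\theta}dt$, which is finite because $\theta<1$.

(3) Apply Lemma 3.2 with $\beta=\mu_0$. It gives $C>0$ such that $G_r(\alpha)\ge Ct^{-\theta}$ whenever $w_p(\alpha,\mu_0)\le t$. By (2.1), a path from $\mu_0$ of length $L>0$ costs at least $C\int_0^Lt^{-\theta}dt$, which is infinite because $\theta\ge1$. $\square$

**Remark 3.5.** The introduction of [6] states (1) for "atomic measures". The precise hypothesis, given in [6, Theorem 3.2 and Remark 3.3], is the one used above. When $\theta\ge1$ it cannot be weakened to pure atomicity, as the following example shows. The example is not used elsewhere.

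Let $\lambda_n$ be uniform on a regular grid of $n^N$ points in a fixed cube inside $\Omega$. Balls of radius $\delta$ then have $\lambda_n$-measure at most $C(\delta+1/n)^N$. Put $\mu=\sum_{k\ge1}2^{-k}\lambda_{n_k}$.

Given $\alpha$ with $G=G_r(\alpha)<\infty$ and $w>w_p(\alpha,\mu)$, choose $X,Y$ with laws $\alpha,\mu$ as in Lemma 3.2. Reweight the underlying probability by $(d\lambda_{n_k}/d\mu)(Y)\le2^k$. Then $Y$ has law $\lambda_{n_k}$, and the means of $a(X)^{r-1}$ and $|X-Y|$ are at most $2^kG$ and $2^kw$. Markov's inequality now gives

$$\tfrac12\le C\,(2^{k+2}G)^{\frac1{1-r}}\,(2^{k+2}w+1/n_k)^N.$$

So at the base point $\mu$ we have $j(t)\ge c_k(t+1/n_k)^{-\theta}$, where $c_k>0$ does not depend on the chosen grid sizes. Take $n_k$ so large that $c_k\int_0^{1/k}(t+1/n_k)^{-\theta}dt\ge k$. By (2.1), every nonconstant path from the purely atomic measure $\mu$ has infinite cost.

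### 3.2. Second case: the weight $F_q$

Here $\theta=N(q-1)$.

**Theorem 3.6.** *Let $J=F_q$ with $q>1$, and let $\mu_0,\mu_1\in\mathcal W_p(\Omega)$.*

1. *If $\mu_0$ and $\mu_1$ have densities in $L^q$, there is an optimal path of finite cost from $\mu_0$ to $\mu_1$.*
2. *If $q<1+1/N$, such a path exists for all $\mu_0$ and $\mu_1$.*
3. *If $q\ge1+1/N$ and $G_r(\mu_0)<\infty$ for some $r\in[0,1)$, then every nonconstant path from $\mu_0$ has infinite cost. This applies to every Dirac mass.*

*Proof.* Take again the path (3.3), with $X$ and $Y$ independent and valued in $\Omega$. Suppose that $Y$ has density $u$, extended by zero outside $\Omega$. Whatever the law of $X$, for $t>0$ the variable $Z_t$ has density

$$z\mapsto\mathbb E\Big[t^{-N}u\Big(\frac{z-(1-t)X}{t}\Big)\Big].$$

Jensen's inequality and Fubini's theorem give

$$F_q(Z_t)\le\mathbb E\int_{\mathbb R^N} t^{-Nq}\,u\Big(\frac{z-(1-t)X}{t}\Big)^q dz=t^{-\theta}F_q(Y). \tag{3.4}$$

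(1) Let $X$ and $Y$ have laws $\mu_0$ and $\mu_1$. Use (3.4) for $t\ge1/2$, and the same bound with the roles of $X$ and $Y$ exchanged for $t\le1/2$. This gives $F_q(Z_t)\le2^\theta\max\{F_q(\mu_0),F_q(\mu_1)\}$ for all $t$. We conclude by (3.1) and Lemma 3.1.

(2) Let $Y$ be uniform on a fixed ball in $\Omega$. Since $\theta<1$, the bounds (3.1) and (3.4) show that every measure is joined to the law of $Y$ at finite cost. We conclude by concatenation and Lemma 3.1.

(3) Apply Lemma 3.2 with $\alpha=\mu_0$. It gives $C>0$ such that $F_q(\beta)\ge Ct^{-\theta}$ whenever $w_p(\mu_0,\beta)\le t$. Since $\theta\ge1$, the claim follows from (2.1). $\square$

## 4. The Case of Noncompact Domains

The estimates used for $F_q$ do not depend on the boundedness of $\Omega$. They therefore give the following result, which for $\Omega=\mathbb R^N$ is [6, Theorem 4.4].

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^N$ be closed and convex with nonempty interior, and let $J=F_q$.*

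- *If $1<q<1+1/N$, any two measures $\mu_0,\mu_1\in\mathcal W_p(\Omega)$ are joined by an optimal path of finite cost.*
- *If $q\ge1+1/N$, every nonconstant path from a Dirac mass has infinite cost.*

*Proof.* The proof in Lemma 3.1 that $F_q$ is weakly lower semicontinuous applies unchanged. So does the proof of Theorem 3.6(3), which gives the second statement.

Let $q<1+1/N$. The construction in Theorem 3.6(2) gives a path of finite cost from $\mu_0$ to $\mu_1$, since $\|X-Y\|_{L^p}<\infty$. It remains to check the other hypotheses of Theorem 2.1, with $d=w_p$ and

$$d'(\mu,\nu)=\sup\Big\{\int\varphi\,d(\mu-\nu):\ |\varphi|\le1,\ \operatorname{Lip}\varphi\le1\Big\}.$$

We have $d'\le w_p$, because $\mathbb E[\varphi(X)-\varphi(Y)]\le\|X-Y\|_{L^p}$. The distance $d'$ metrizes weak convergence [9, Section 11.3], and $w_p$ is jointly weakly lower semicontinuous [1, Section 7.1]. A $w_p$-bounded set has bounded $p$-th moments. It is therefore tight, and its weak limit points lie in $\mathcal W_p(\Omega)$. By Prokhorov's theorem it is relatively $d'$-compact.

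Finally, Lemma 3.2 with $\alpha=\delta_0$ and the triangle inequality give, at the base point $\mu_0$,

$$j(t)\ge C\big(t+w_p(\mu_0,\delta_0)\big)^{-\theta}$$

for some $C>0$. Since $\theta<1$, we get $\int_0^\infty j(t)\,dt=+\infty$. $\square$
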